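# Rank and Robustness in Incremental Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the number of eigenvectors kept by robust incremental PCA determines the number of outliers it can withstand. We study the update of Goes, Zhang, Arora and Lerman with a truncation that keeps $k-1$ eigenvectors and preserves invertibility. With Tyler's weights, one deterministic pass over any $N$ points returns a subspace of dimension less than $k$ that misses at most about $dN/k$ points of every $d$-dimensional subspace. Nothing is assumed about the inliers, the outliers or their order, and the term $dN/k$ is optimal even for batch methods. The guarantee extends to noisy data. For scattered outliers, the top $d$ eigenvectors converge exponentially fast when the inlier fraction exceeds $d/k$, and this threshold is exact. The original weights do not have this property, but we show that they nearly minimize the sum of absolute deviations. We also give memory lower bounds.

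## 1 Introduction

Incremental PCA summarizes a stream in $\mathbb R^D$ by a few eigenvectors. Each new point adds a rank-one term to a scatter matrix, which is then truncated back to low rank. To resist outliers, one can scale the new term by a weight that depends on how well the point fits the current matrix. Goes et al. [6] derived such a weight from the Geometric Median Subspace (GMS) estimator, and noted that the resulting method has no quantitative guarantee.

Their method truncates at the dimension $d$ of the subspace being sought. However, the truncation rank is a free parameter, and it determines both storage and runtime. It is therefore natural to ask how much robustness each additional eigenvector provides. Batch theory does not answer this. Its threshold for the inlier fraction is $d/D$ [7, 9, 16], which involves the ambient dimension and requires assumptions on the outliers.

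In this paper we show that the rank takes the place of the ambient dimension. Suppose that $k-1$ eigenvectors are kept, that the other eigenvalues are raised to a common floor, and that points receive Tyler's weights with any step size $\eta>0$. Let $V$ be the span of the eigenvectors kept at the end. Then for every subspace $L$ of every dimension $d$,

$$\#\{t:\ x_t\in L,\ \operatorname{dist}(x_t,V)\ge\rho\}\ \le\ \frac{dN}{k}+\frac{2d\log(1/\rho)}{\log(1+\eta)} .$$

Thus a single summary of $O(Dk)$ numbers captures every subspace that is well spanned by more than a $d/k$ fraction of the stream. To our knowledge, no earlier streaming method has such a guarantee under arbitrary outliers.

Section 3 proves this bound, extends it to noisy data, and shows when the top $d$ eigenvectors recover $L$ itself. It also gives a guarantee for the GMS weights of [6]. Section 4 shows that the term $dN/k$ cannot be improved, that the change of weights is needed, and that the storage is essentially optimal.

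## 2 Review of Relevant Work

### 2.1 The Robust Incremental Method

The update proposed in [6] is

$$\Sigma_t=\mathcal P_{\text{rank-}d}\Big(\Sigma_{t-1}+\frac{x_tx_t^T}{\|\Sigma_{t-1}^{-1}x_t\|}\Big),\tag{1}$$

where $\mathcal P_{\text{rank-}d}$ sets all but the top $d$ eigenvalues to zero. The truncated matrix is singular, so [6] maintains a separate recursion in place of its inverse. We change the truncation instead, and we add a step size.

### 2.2 Robust Subspace Recovery

Hardt and Moitra [7] recover a subspace holding more than a $d/D$ fraction of a data set that is otherwise in general position. They also give evidence of hardness below that fraction. Zhang [16] obtained the same threshold for Tyler's M-estimator [15], which weights $x$ by $1/(x^T\Sigma^{-1}x)$. Lerman and Zhang [9] recently weakened the general position assumption and settled the critical case.

The dependency test of [7] can be run on consecutive blocks of $k$ points, which tolerates inlier fractions above $d/k$. It relies on the outliers having no linear dependencies of their own.

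For arbitrary outliers, Bhaskara and Kumar [2] and Gao et al. [4] give batch algorithms that, like ours, may enlarge the dimension and give up some extra points. In the streaming setting, Levin et al. [10] approximate the sum of distances with randomized sketches. Esfandiari et al. [3] deterministically approximate the maximum distance, without outliers.

### 2.3 Deterministic Sketches

The Misra–Gries summary [13] uses $k-1$ counters to find all items of frequency above $1/k$. Frequent Directions [11, 5] is its analogue for squared distances. With $k-1$ directions it approximates the best $d$-dimensional subspace within the factor $k/(k-d)$. We obtain the same factor for the *number* of points that are not fitted.

Our tools have precedents. With constant weights, our truncation is Frequent Directions with the shrinkage added back as a multiple of the identity, an idea found in [12]. The step with Tyler's weight has the form of Shor's space dilation [14]. Lemma 3.2(a) adapts the standard determinant–trace argument; see, e.g., [1].

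## 3 Robust Incremental Algorithms

Throughout, $x_1,\dots,x_N\in\mathbb R^D$ are arbitrary vectors with $0<\|x_t\|\le1$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_D$, matrix norms are spectral, and $P_L$ is the orthogonal projector onto $L$. We assume exact arithmetic.

### 3.1 Truncation with a Floor

Fix $1\le k\le D$. Let $\mathcal T_k$ replace each eigenvalue $\lambda_j$ of a positive definite matrix by $\max\{\lambda_j,\lambda_k\}$. For weights $w_t\ge0$, consider

$$\Sigma_0=I,\qquad \Sigma_t=\mathcal T_k\big(\Sigma_{t-1}+w_tx_tx_t^T\big).\tag{2}$$

We write

$$q_t=x_t^T\Sigma_{t-1}^{-1}x_t,\qquad a_t=\|\Sigma_{t-1}^{-1}x_t\|,\qquad \sigma=\lambda_k(\Sigma_N).$$

The output is $V=\operatorname{range}(\Sigma_N-\sigma I)$. It has dimension less than $k$, and $\Sigma_N=\sigma I$ on $V^\perp$. The next two lemmas hold for any weights.

**Lemma 3.1.** *We have $\Sigma_t=\Sigma_{t-1}+w_tx_tx_t^T+E_t$ with $E_t\succcurlyeq0$ and $\sum_t\|E_t\|\le\sigma-1$. Moreover,*

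$$\operatorname{dist}(x_t,V)^2\le\sigma q_t,\tag{3}$$

$$\sigma^k\le\prod_{j\le k}\lambda_j(\Sigma_N)=\prod_t(1+w_tq_t),\tag{4}$$

$$k/\sigma\ge k-\sum_tw_ta_t^2.\tag{5}$$

*Proof.* The map $\mathcal T_k$ only raises eigenvalues. At step $t$ it raises each by at most $\lambda_D(\Sigma_t)-\lambda_D(\Sigma_{t-1})$, and these amounts sum to $\sigma-1$. In particular $\Sigma_{t-1}\preccurlyeq\Sigma_N$, so

$$q_t\ge x_t^T\Sigma_N^{-1}x_t\ge\operatorname{dist}(x_t,V)^2/\sigma .$$

The matrix $\Sigma_{t-1}$ is a multiple of $I$ plus a positive semidefinite matrix of rank less than $k$. Adding $w_tx_tx_t^T$ therefore changes only the top $k$ eigenvalues, and $\mathcal T_k$ leaves these unchanged. The addition multiplies the determinant by $1+w_tq_t$, which gives (4).

By the Sherman–Morrison formula, the addition lowers the trace of the inverse by $w_ta_t^2/(1+w_tq_t)$. Hence $k/\sigma\ge\sum_{j\le k}\lambda_j(\Sigma_N)^{-1}\ge k-\sum_tw_ta_t^2$. □

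**Lemma 3.2.** *Let $L$ be a $d$-dimensional subspace and let $z_t=\operatorname{dist}(x_t,L)$.*

*(a) For any set $J$ of indices, with $A_J=\sum_{t\in J}w_tx_tx_t^T$ and $W_J=\sum_{t\in J}w_t$,*

$$\sum_{t\in J}\log(1+w_tq_t)\le\log\det(I+A_J)\le d\log\Big(1+\frac{W_J}{d}\Big)+\sum_{t\in J}w_tz_t^2 .$$

*(b) There are numbers $p_t\ge0$ with $\operatorname{dist}(x_t,V)^2\le z_t^2+p_t^2$ and $\sum_tw_tp_t^2\le d(\sigma-1)$.*

*Proof.* (a) Build $I+A_J$ by adding its terms in order. Just before term $t$ is added, the current matrix $S$ satisfies $S\preccurlyeq\Sigma_{t-1}$. Its determinant is thus multiplied by $1+w_tx_t^TS^{-1}x_t\ge1+w_tq_t$.

For the upper bound, Fischer's inequality bounds $\det(I+A_J)$ by the product of the determinants of its compressions to $L$ and $L^\perp$. The first has trace at most $d+W_J$, so its determinant is at most $(1+W_J/d)^d$. For the second, use $\log\det(I+B)\le\operatorname{tr}B$.

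(b) Let $F=(V+L)\cap V^\perp$, which has dimension at most $d$, and let $p_t=\|P_Fx_t\|$. Then

$$\operatorname{dist}(x_t,V)^2=\operatorname{dist}(x_t,V+L)^2+p_t^2\le z_t^2+p_t^2 .$$

Taking the trace of $I+\sum_tw_tx_tx_t^T\preccurlyeq\Sigma_N$ over $F$ gives $\sum_t w_tp_t^2\le(\sigma-1)\dim F$. □

Between steps, (2) stores $D(k-1)+k$ numbers. Computing $\Sigma_{t-1}^{-1}x_t$ takes $O(Dk)$ operations. The update requires a $k\times k$ eigendecomposition and $O(Dk^2)$ operations. For $k=d+1$ these are the costs of (1).

### 3.2 Tyler Weights

Fix $\eta>0$, put $\gamma=\log(1+\eta)$, and take

$$w_t=\frac{\eta}{x_t^T\Sigma_{t-1}^{-1}x_t}.\tag{6}$$

The update does not depend on the length of $x_t$, so outliers of any magnitude may be treated as unit vectors.

#### 3.2.1 Arbitrary Outliers

For a subspace $L$, let $N_{\rm in}$ be the number of points in $L$ and let $N_{\rm out}=N-N_{\rm in}$. Define

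$$\operatorname{miss}(L,\epsilon,\rho)=\#\{t:\ \operatorname{dist}(x_t,L)\le\epsilon,\ \operatorname{dist}(x_t,V)\ge\epsilon+\rho\}.$$

**Theorem 3.3.** *Run (2) with the weights (6). For every subspace $L$ of dimension $d\ge1$, every $\epsilon\ge0$ and every $0<\rho\le1$,*

$$\operatorname{miss}(L,\epsilon,\rho)\le\frac{dN}{k}+\frac d\gamma\Big(2\log\frac1\rho+\frac{\epsilon^2}{\rho^2}e^{\gamma N/k}\Big).\tag{7}$$

*If $d<k$, then also*

$$\operatorname{miss}(L,0,\rho)\le\frac{d\,N_{\rm out}}{k-d}+\frac{2d}{\gamma}\log\frac1\rho .\tag{8}$$

*Proof.* Let $J$ be the set of missed indices. For $t\in J$ we have $p_t\ge\rho$, so Lemma 3.2(b) gives $W_J\le d(\sigma-1)/\rho^2$. Since $w_tq_t=\eta$, Lemma 3.2(a) yields

$$\gamma|J|\le d\log\Big(1+\frac{\sigma-1}{\rho^2}\Big)+\epsilon^2W_J\le d\log\frac{\sigma}{\rho^2}+\frac{d\sigma\epsilon^2}{\rho^2}.\tag{9}$$

By (4), $\sigma\le e^{\gamma N/k}$. This proves (7).

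Next let $J'$ index all the points in $L$. The matrix $A_{J'}$ has rank at most $d$, and $I+A_{J'}\preccurlyeq\Sigma_N$. Hence

$$\prod_{j\le d}\lambda_j(\Sigma_N)\ge\det(I+A_{J'})\ge e^{\gamma N_{\rm in}}.$$

The product of the top $k$ eigenvalues is $e^{\gamma N}$, so

$$\sigma^{k-d}\le e^{\gamma N_{\rm out}}.\tag{10}$$

Substituting (10) into (9) with $\epsilon=0$ proves (8). □

Adding the outliers to (8) bounds the total number of points at distance at least $\rho$ from $V$ by

$$\frac{k}{k-d}\ \min_{\dim L=d}\#\{t:x_t\notin L\}+\frac{2d}\gamma\log\frac1\rho .$$

The last term depends on neither $N$ nor $D$. The algorithm does not need to know $d$, $N$ or the outlier fraction.

#### 3.2.2 Noisy Inliers

Under noise, the step size should be matched to the length of the stream.

**Corollary 3.4.** *Let $0<\epsilon<\rho\le1$ and $\gamma=(2k/N)\log(\rho/\epsilon)$. Then every $d$-dimensional $L$ satisfies*

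$$\operatorname{miss}(L,\epsilon,\rho)\le\frac{dN}{k}\cdot\frac{\log(1/\epsilon)+1/2}{\log(\rho/\epsilon)}.\tag{11}$$

*Suppose further that $\alpha>d/k$, $\delta>0$ and $\rho=2\epsilon^{1-d/(\alpha k)}$. If for every unit $u\in L$ at least $\alpha N$ points satisfy $\operatorname{dist}(x_t,L)\le\epsilon$ and $|u^Tx_t|\ge\delta$, then*

$$\|(I-P_V)P_L\|\le\frac4\delta\,\epsilon^{1-d/(\alpha k)}.$$

*Proof.* Substituting $\gamma$ into (7) gives (11). For the stated $\rho$,

$$\log(\rho/\epsilon)=\log2+\frac d{\alpha k}\log\frac1\epsilon>\frac d{\alpha k}\Big(\log\frac1\epsilon+\frac12\Big),$$

so fewer than $\alpha N$ points are missed. Let $v\perp V$ be a unit vector with $P_Lv\neq0$, and let $u=P_Lv/\|P_Lv\|$. One of the points supplied by the hypothesis for $u$ is not missed. For that point,

$$\delta\|P_Lv\|-\epsilon\le|v^Tx_t|<\epsilon+\rho .$$

Since $2\epsilon\le\rho$, we get $\|P_Lv\|\le2\rho/\delta$. □

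Thus any $k>d/\alpha$ gives an error that is a positive power of the noise level. Taking $k\ge(d/\alpha)\log(1/\epsilon)$ gives error $O(\epsilon/\delta)$.

When outliers are few, one wants the number of missed points to scale with their number instead of with $N$. This is achieved by skipping points that already fit.

**Proposition 3.5.** *Suppose that all but $m$ points lie within $\epsilon\in(0,1/2]$ of a $d$-dimensional subspace $L$. Let $\Lambda=11\log(1/\epsilon)$, $h\ge d\Lambda$, $\eta=d\Lambda/h$ and $k\ge d\Lambda(1+m/h)$. Use (6) when $q_t>4\epsilon^2$, and $w_t=0$ otherwise. Then all but $m+h$ points lie within $4\epsilon$ of $V$.*

*Proof.* Let $J$ index the points within $\epsilon$ of $L$ that are not skipped, and let $y=\eta|J|/d$. We have $w_t\le\eta/(4\epsilon^2)$, and $\gamma\ge\eta\log2$ because $\eta\le1$. Lemma 3.2(a) gives

$$y\log2\le\log\Big(1+\frac y{4\epsilon^2}\Big)+\frac y4\le2\log\frac1\epsilon+\log\frac{1+y}4+\frac y4\le2\log\frac1\epsilon+\frac y2 .$$

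Hence $y\le\Lambda$, that is, $|J|\le h$. At most $m+h$ points are not skipped, so (4) gives $\sigma\le e^{\eta(m+h)/k}\le e$. By (3), every skipped point lies within $2\sqrt e\,\epsilon$ of $V$. □

#### 3.2.3 Scattered Outliers

Arbitrary outliers may form subspaces of their own, so in general $V$ must be larger than $L$. When they do not, the top $d$ eigenvectors suffice. Let $\hat L$ be their span. Here the inliers are the points in $L$ and the outliers are all other points.

**Theorem 3.6.** *Run (2) with the weights (6). Let $\dim L=d<k$ and $0<\delta\le1$. Assume that*

*(i) for every unit $u\in L$, at least $n$ inliers satisfy $|u^Tx_t|\ge\delta$;*

*(ii) every subspace of dimension less than $k$ is at distance less than $\delta$ from at most $m$ outliers.*

*Then*

$$\|P_{\hat L}-P_L\|^2\le\frac1{\delta^2}\Big(1+\frac{\eta N}{\delta^2}\Big)\exp\Big[-\gamma\Big(\frac nd-\frac{N_{\rm out}}{k-d}-m\Big)\Big].$$

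*Proof.* Fix a unit $u\in L$ and let $J$ index the inliers given by (i). Lemma 3.2(a) gives $1+W_J/d\ge e^{\gamma n/d}$. Hence $u^T\Sigma_Nu\ge1+\delta^2W_J\ge\delta^2e^{\gamma n/d}$. By the Courant–Fischer theorem, $\lambda_d(\Sigma_N)\ge\delta^2e^{\gamma n/d}$.

We now follow $\beta_t=\|P_{L^\perp}\Sigma_tP_{L^\perp}\|$, which starts at $1$.

- The rank-one term of an inlier does not change it.
- An outlier with $\operatorname{dist}(x_t,V)\ge\delta$ has $w_t\le\eta\sigma/\delta^2$ by (3), and adds at most this amount.
- By (ii) there are at most $m$ other outliers. Each multiplies it by at most $1+\eta$, because $x_tx_t^T/q_t\preccurlyeq\Sigma_{t-1}$.
- The terms $E_t$ add at most $\sigma-1$ in total.

Therefore

$$\beta_N\le e^{\gamma m}\sigma\,(1+\eta N/\delta^2).\tag{12}$$

Since $\Sigma_N\succcurlyeq\lambda_d(\Sigma_N)P_{\hat L}$, we have

$$\|P_{\hat L}-P_L\|^2=\|P_{\hat L}P_{L^\perp}\|^2\le\beta_N/\lambda_d(\Sigma_N).$$

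The bound (10) on $\sigma$ completes the proof. □

**Corollary 3.7.** *Draw unit vectors independently from a mixture with inlier probability $\alpha$, and let $d<k$. Suppose that the inlier law lives on $L$ and gives no mass to its proper subspaces. Suppose that the outlier law gives no mass to subspaces of dimension less than $k$. Fix any $\eta>0$. Almost surely, however each sample is ordered,*

$$\limsup_{N\to\infty}\frac1N\log\|P_{\hat L}-P_L\|\le-\frac\gamma2\Big(\frac\alpha d-\frac{1-\alpha}{k-d}\Big).$$

*The right side is negative exactly when $\alpha>d/k$. Conversely, suppose that $\alpha<d/k$, the outliers lie in $L^\perp$, and the inliers come first. Then almost surely $V\perp L$ for all large $N$.*

*Proof.* Let $f_\delta(s)=\min\{1,\max\{0,2-s/\delta\}\}$. Under the outlier law, the continuous function $W\mapsto\mathbb Ef_\delta(\operatorname{dist}(x,W))$ on $(k-1)$-dimensional subspaces decreases to $0$ as $\delta\downarrow0$. The convergence is uniform by Dini's theorem. For fixed $\delta$, the empirical averages are equi-Lipschitz in $W$, so they converge uniformly almost surely. The same argument applies to the inliers and the hyperplanes of $L$.

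Thus for each $\xi>0$ there is a $\delta$ such that (i) and (ii) eventually hold with $n\ge(\alpha-\xi)N$ and $m\le\xi N$. Theorem 3.6 gives the first claim.

For the converse, $\Sigma_t$ is block diagonal with respect to $L\oplus L^\perp$. While the inliers arrive, the $L$-block follows (2) in $\mathbb R^d$ with $k$ replaced by $d$. Apply (4) and the derivation of (12) to that recursion, treating all its points as outliers relative to the subspace $\{0\}$. This shows that the block reaches norm at most $e^{\gamma\alpha N/d+o(N)}$.

Afterwards the $L$-block changes only through $\mathcal T_k$. Together with (12) for the other block, this gives

$$\lambda_1(\Sigma_N)\le e^{o(N)}\max\{\sigma,e^{\gamma\alpha N/d}\}.$$

On the other hand, (4) gives $\lambda_1(\Sigma_N)\ge e^{\gamma N/k}$. Since $\alpha/d<1/k$, we conclude that $\sigma\ge e^{\gamma N/k-o(N)}$. For large $N$ the floor therefore overtakes the $L$-block, which becomes $\sigma I$. □

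For $k=D$, the corollary attains the batch threshold of [7, 16] in one pass, with any step size.

### 3.3 GMS Weights

We return to the weights of (1), with a step size:

$$w_t=\frac{\eta}{\|\Sigma_{t-1}^{-1}x_t\|}.\tag{13}$$

These control the sum of absolute deviations, $\operatorname{cost}(L)=\sum_t\operatorname{dist}(x_t,L)$.

**Theorem 3.8.** *Run (2) with the weights (13) and $0<\eta\le1$. Let $\Lambda=1+5\log(1+\eta N/d)$. If $\dim L=d$ and $k\ge2d\Lambda+4\eta\operatorname{cost}(L)$, then*

$$\operatorname{cost}(V)\le\operatorname{cost}(L)+\frac{2d\sqrt\Lambda}{\eta}.$$

*Proof.* Since $\Sigma_{t-1}\succcurlyeq I$, we have $a_t\le1$ and $a_t^2\le q_t$. Hence

$$\log(1+w_tq_t)\ge\log(1+\eta a_t)\ge\eta a_t\log2 .$$

Let $H=\{t:a_t\ge2z_t\}$ and $J=\{t\in H:a_t\ge d/(\eta N)\}$. Then $W_J\le(\eta N)^2/d$, and $w_tz_t^2\le\eta a_t/4$ on $J$. Lemma 3.2(a) gives

$$\Big(\log2-\frac14\Big)\eta\sum_{t\in J}a_t\le2d\log\Big(1+\frac{\eta N}d\Big).$$

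Also $\eta\sum_{t\in H\setminus J}a_t\le d$. Together these give $\eta\sum_{t\in H}a_t\le d\Lambda$, and so

$$\sum_tw_ta_t^2=\eta\sum_ta_t\le d\Lambda+2\eta\operatorname{cost}(L)\le k/2 .$$

By (5), $\sigma\le2$. Lemma 3.2(b) then gives $\sum_tw_tp_t^2\le d$.

For $t\notin H$ we have $2z_t>a_t$, so

$$\operatorname{dist}(x_t,V)-z_t\le\frac{p_t^2}{2z_t}\le\frac{w_tp_t^2}{\eta}.$$

These terms sum to at most $d/\eta$. For $t\in H$ we use $\operatorname{dist}(x_t,V)-z_t\le p_t$ and

$$\sum_{t\in H}p_t\le\Big(\sum_tw_tp_t^2\Big)^{1/2}\Big(\sum_{t\in H}\frac{a_t}\eta\Big)^{1/2}\le\frac{d\sqrt\Lambda}\eta .$$

Adding the two bounds proves the claim, since $\Lambda\ge1$. □

Given a bound $B\ge\max\{\operatorname{cost}(L),k/8\}$, take $\eta=k/(8B)$. If $k\ge4d\Lambda$, the excess cost is at most $16\sqrt\Lambda\,(d/k)B$. This is a relative error bound when $B$ is comparable to $\operatorname{cost}(L)$.

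The choice $B=N$ is valid whenever $42d\le k\le8N$. It gives a mean excess distance of $O\big((d/k)\sqrt{\log(k/d)}\big)$. By comparison, the Frequent Directions bound and Cauchy–Schwarz give $O(\sqrt{d/k})$.

## 4 Lower Bounds

### 4.1 Rank

The leading terms of (7) and (8) cannot be improved by any method, batch or streaming.

**Proposition 4.1.** *Let $d<k$ divide $k$, and let $\xi>0$. There exist $\rho>0$ and arbitrarily large data sets with the following property. For every subspace $V$ of dimension less than $k$, some $d$-dimensional $L$ has $N_{\rm in}=dN/k$ and $\operatorname{miss}(L,0,\rho)\ge(1-\xi)dN/k$.*

*Proof.* Split $\mathbb R^k\subseteq\mathbb R^D$ into $k/d$ orthogonal subspaces $L_i$ of dimension $d$. Draw $dN/k$ uniform unit vectors from each. Given $V$, choose a unit $v\in\mathbb R^k$ orthogonal to it.

Some $i$ has $\|P_{L_i}v\|^2\ge d/k$. With $u=P_{L_i}v/\|P_{L_i}v\|$, every $x\in L_i$ satisfies $\operatorname{dist}(x,V)\ge\sqrt{d/k}\,|u^Tx|$. By the uniform convergence used in Corollary 3.7, this is at least $\rho$ for all but a $\xi$ fraction of the points in $L_i$, once $\rho$ is small and $N$ is large. □

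### 4.2 Weights

The analogue of Theorem 3.3 for the GMS weights is false, even when almost all points are inliers.

**Proposition 4.2.** *Let $3\le k\le D-2$, $\eta>0$ and $0<\alpha<1$. There are arbitrarily long streams with at least $\alpha N$ points in a plane $L$ on which (2) with the weights (13) returns $V\perp L$.*

*Proof.* Let $x_\pm=\sqrt{1-s^2}\,e_1\pm se_2$ with $0<s\le1/2$, and let $L$ be their span. The first $n=\lceil\alpha N\rceil$ points are copies of $x_\pm$. During this phase,

$$\Sigma=I+Ax_+x_+^T+Bx_-x_-^T,$$

and we always present the vector with the smaller coefficient.

Suppose that $A\le B$. Choose $u\in L$ with $u^Tx_+=1$ and $u^Tx_-=-A/B$, reading $0/0$ as $0$. Then $\|u\|\le1/s$ and $\Sigma u=u+A(x_+-x_-)$. From $1=u^Tx_+\le\|\Sigma u\|\,\|\Sigma^{-1}x_+\|$, the weight is at most $\eta(1/s+2sA)$. So $A+1/(2s^2)$ grows by a factor of at most $1+2\eta s$. The same holds for $B$, and the phase ends with $\|\Sigma\|\le(1+2\eta s)^n/s^2$.

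The remaining points cycle through $e_3,\dots,e_{k+2}$. Each is an eigenvector, and presenting it multiplies its eigenvalue by $1+\eta$. Hence $\sigma\ge(1+\eta)^{\lfloor(N-n)/k\rfloor}$.

Choose $s$ so that $\alpha\log(1+2\eta s)<(1-\alpha)\log(1+\eta)/k$. For large $N$ the floor overtakes the $L$-block, so $V\perp L$. □

### 4.3 Memory

Let $\alpha=1/K$ for an integer $K\ge2$. Call a $d$-dimensional subspace *heavy* if it contains $\alpha N$ points of the stream, any $d$ of which are independent. With $k=Kd+1$, Theorem 3.3 captures all heavy subspaces of a long stream to any given accuracy, once $\eta$ is large enough. It uses about $Dd/\alpha$ real numbers.

The next theorem gives the same count, in $b$-bit words, when $d/\alpha=o(D)$. Part (b) shows that the factor $1/\alpha$ remains even when the answer is a single subspace, described by only $d(D-d)$ numbers. Its proof uses a standard fooling argument for set intersection; see, e.g., [8].

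**Theorem 4.3.** *Let $N=2Kn$ with $n\ge4Kd$, and let $2^{bd(D-d)}\ge3K$. Consider one-pass algorithms with $M$ bits of memory, on streams of integer vectors whose entries have $b+O(\log N)$ bits.*

*(a) There is a $\theta>0$, depending only on $D$ and $b$, for which the following holds. Suppose that a randomized algorithm returns, with probability at least $1/2$, a subspace $V$ of dimension at most $\ell$ with $\|(I-P_V)P_L\|\le\theta$ for every heavy $L$. Then*

$$M\ge Kd(D-d-\ell)b-1.$$

*(b) Suppose that a deterministic algorithm returns $L$ whenever $L$ is heavy and every other $d$-dimensional subspace contains at most $\frac34\alpha N$ points. Then*

$$M\ge Kd(D-d)b-K\log_2K.$$

*Proof.* For $A\in\{1,\dots,2^b\}^{(D-d)\times d}$, let $L_A=\{(c,Ac):c\in\mathbb R^d\}$. These are $U=2^{bd(D-d)}$ distinct subspaces. Choose a prime $p$ with $2n<p\le4n$, and let $c_j=(1,j,\dots,j^{d-1})\bmod p$ for $1\le j\le2n$. Any $d$ of these vectors are independent modulo $p$, and hence over $\mathbb R$.

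Two lists $X,Y$ of $K$ matrices define a stream. It presents $(c_j,Ac_j)$ for $A\in X$ and $j\le n$, and then $(c_j,Ac_j)$ for $A\in Y$ and $j>n$. If $A$ is in both lists, then $L_A$ is heavy.

(a) Let $X=Y$ be uniform among the $U^K$ lists. Fix the algorithm's coins so that it succeeds on at least half of them.

There are finitely many vectors $(e_i,Ae_i)$. By compactness, for small $\theta$, those that satisfy $\operatorname{dist}(x,V)\le\theta\|x\|$ span at most $\ell$ dimensions, whatever $V$ is. A space of dimension $\ell$ contains at most $2^{b\ell}$ such vectors for each $i$, since some $\ell$ coordinates determine its points.

Each final state is therefore correct for at most $2^{b\ell dK}$ lists. Thus $2^M2^{b\ell dK}\ge U^K/2$, which is the claim.

(b) Let $X$ and $Y$ be $K$-element sets with $X\cap Y=\{A\}$. A $d$-dimensional subspace other than $L_A$ equals the span of at most one of the $2K$ groups of $n$ points. It contains fewer than $d$ points of each other group. It therefore holds at most $n+2Kd\le\frac34\alpha N$ points, so the algorithm must return $L_A$.

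Suppose that two sets $X\ne X'$ lead to the same state after the first half of the stream. Pick $A\in X\setminus X'$ and $A'\in X'\setminus X$. Let $Y$ consist of $A$, $A'$ and $K-2$ matrices outside $X\cup X'$. The algorithm gives the same answer on $(X,Y)$ and $(X',Y)$, although the correct answers are $L_A\ne L_{A'}$. Hence $2^M\ge\binom UK\ge(U/K)^K$. □

## 5 Conclusion

With a floor in place of the usual truncation and with Tyler's weights, keeping $k-1$ eigenvectors suffices for any inlier fraction above $d/k$. This holds for arbitrary outliers in arbitrary order, and both the rank and the storage are optimal to leading order. The GMS weights do not share this guarantee, but with a suitable step size they nearly minimize the sum of absolute deviations.

Our results concern the recursion (2), and we make no claim about (1) as originally implemented. We have not analyzed finite precision or run numerical experiments. We also do not know whether an efficient one-pass method can achieve error $O(\epsilon)$ without the factor $\log(1/\epsilon)$ in the rank.
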